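# Sharp margin thresholds and hardness of graph embedding in hyperbolic space

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast generalization bound of Suzuki et al. (2023) for graph embedding assumes that the model contains a Bayes decision function. For the hinge loss on distances, this means that an additive margin separates edges from non-edges. Trees are known to admit such a margin in hyperbolic space. This paper asks how large a margin an arbitrary graph admits when dimension and radius are unrestricted. We show that margin $\ln 2$ forces the graph to be chordal, that margin $\ln 3$ forces it to be strongly chordal, and that both constants are optimal. The graphs of unbounded margin are exactly the leaf powers, and the largest finite margin on $n$ vertices is $\Theta(\ln n)$. We then show that the margin cannot be approximated. It is NP-hard to distinguish graphs that admit every margin in the hyperbolic plane from graphs that admit no margin above $O(1/\ln n)$ in any dimension. Empirical risk minimization is likewise NP-hard to within a constant additive error, however many dimensions are allowed.

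## 1. Introduction

Graph embedding places the vertices of a graph in a metric space so that adjacent vertices are close and the others are far apart. Hyperbolic space is a popular target (Nickel & Kiela, 2017), because trees embed in it with distortion arbitrarily close to one (Sarkar, 2011). Suzuki et al. (2023) gave this choice statistical support. Their excess risk bound for $S$ labelled pairs is polynomial in the radius of the space and can decay as fast as $O(1/S)$. Unlike earlier bounds, it covers the hinge loss applied to the distance itself.

The fast rate needs a Bayes decision function in the model, which is their condition (C9). For this loss, the condition asks for a threshold $\theta$ such that edges have length at most $\theta-1$ and non-edges have length at least $\theta+1$. They verify it for trees. Two observations invite a closer look.

- **The margin is additive, and hyperbolic space has no dilations.** In Euclidean space every graph meets the condition: take a representation in high dimension (Maehara, 1984) and enlarge it. In hyperbolic space, a graph may have a limit on its margin that no dimension or radius overcomes.
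- **The bound concerns approximate empirical risk minimizers.** In Euclidean space of unrestricted dimension, the margin constraints form a semidefinite program. One might hope that extra dimensions also make the hyperbolic problem tractable.

We therefore ask: *how large a margin does a given graph admit in hyperbolic space, and can that margin be computed?* Our contributions are as follows.

- We compute the margins of all cycles and suns exactly, and obtain the sharp thresholds $\ln 2$ and $\ln 3$. In particular, at curvature $-1$ the condition above can hold only for chordal graphs.
- We characterize the graphs of unbounded margin and determine the order of the largest finite margin.
- We prove that it is NP-hard to tell unbounded margin from margin $O(1/\ln n)$, even for fully observed split graphs. For the same class, $1/\ln n$ cannot be replaced by $o(1/\ln^2 n)$ unless P = NP.

Section 2 fixes definitions, Section 3 states the main results, and Section 4 gives examples. Section 5 presents the core technical results. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the supplementary materials.

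## 2. Preliminaries

**Notation.** We write $G=(V,E)$ for a simple graph on $n\ge2$ vertices. The $D$-dimensional hyperbolic space of curvature $-1$ is $\mathbb H^D$, and its distance is $\Delta$. The Euclidean norm is $|\cdot|$. For finite point sets, $\operatorname{dist}$ is the least distance from a point of one to a point of the other.

### 2.1. Loss and margin

A pair has label $y=+1$ if it is an edge and $y=-1$ otherwise. A map $w:V\to\mathbb H^D$ and a threshold $\theta\ge0$ define the hypothesis $f(u,v)=\theta-\Delta(w_u,w_v)$. Its clipped hinge loss on a labelled pair is $\min\{2,\max\{0,1-yf\}\}$. Its empirical risk is the average loss over the data.

A labelled pair *has margin* $\gamma>0$ if $yf\ge\gamma$. The graph $G$ *admits margin* $\gamma$ in $\mathbb H^D$ if some $w$ and $\theta$ give margin $\gamma$ to all its pairs. The *hyperbolic margin* of $G$ is
$$\gamma^*(G)=\sup\{\gamma : G\text{ admits margin }\gamma\text{ in }\mathbb H^D\text{ for some }D\}.$$
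Passing to an induced subgraph cannot decrease $\gamma^*$.

### 2.2. Graph classes

A graph is *chordal* if it has no induced cycle $C_k$ with $k\ge4$. It is *split* if its vertices can be partitioned into a clique and an independent set. Split graphs are chordal.

For $k\ge3$, the *sun* $S_k$ is obtained from a cycle $v_0,\dots,v_{2k-1}$ by making the even-indexed vertices a clique. A graph is *strongly chordal* if it is chordal and has no induced sun (Farber, 1983).

The graph $G$ is a *leaf power* (Nishimura et al., 2002) if $V$ is the leaf set of a tree with nonnegative edge lengths and, for some $\theta\ge0$, $E$ consists of the pairs at tree distance at most $\theta$.

## 3. Margin thresholds and hardness in hyperbolic space

**Theorem 1.**

(i) For $k\ge4$, $\gamma^*(C_k)=\ln\big(2\cos\frac\pi k\big)$. Hence $\gamma^*(G)\ge\ln2$ implies that $G$ is chordal, and no smaller constant does.

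(ii) For $k\ge3$, $\gamma^*(S_k)=\ln\big(1+2\cos\frac\pi k\big)$. Hence $\gamma^*(G)\ge\ln3$ implies that $G$ is strongly chordal, and no smaller constant does.

(iii) The following are equivalent: $G$ is a leaf power; $G$ admits every margin in $\mathbb H^2$; $\gamma^*(G)>\ln(n-1)$.

(iv) For every $k\ge2$, some split graph on $16k+8$ vertices has $\frac12\ln k\le\gamma^*<\infty$.

**Theorem 2.** There are absolute constants $C,\varepsilon_0,c>0$ with the following properties.

(i) Given a split graph $G$, it is NP-hard to distinguish between the cases

- $G$ admits every margin in $\mathbb H^2$;
- $\gamma^*(G)\le C/\ln n$.

(ii) Given a sequence of $S$ labelled pairs, it is NP-hard to distinguish between the cases

- some embedding in $\mathbb H^2$ has empirical risk $0$;
- every embedding, in every $\mathbb H^D$ and with every threshold, has empirical risk above $\varepsilon_0$.

This remains true if the first case comes with a prescribed radius and threshold of size $O(S^2)$.

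(iii) Given a split graph with $\gamma^*=\infty$, a hyperbolic embedding of margin $c/\ln^2n$ can be found in polynomial time.

**Remark 1.**

(a) The values in Theorem 1(i) and (ii) are already approached in $\mathbb H^2$.

(b) By Theorem 2(i), for every fixed $\gamma>0$ it is NP-hard to decide whether a graph admits margin $\gamma$. This holds in each dimension $D\ge2$ and in unrestricted dimension.

(c) Theorem 2(ii) applies to the approximate clipped empirical risk minimizers studied by Suzuki et al. (2023). The constants $C$ and $\varepsilon_0$ from our proof are poor, so the conclusion is asymptotic.

## 4. Examples

### 4.1. Curvature and the Bayes decision function

Suppose every pair is sampled with positive probability and receives its correct label with probability above $1/2$. If a pair is labelled $+1$ with probability $\eta$, a clipped prediction $t\in[-1,1]$ has expected loss $1-(2\eta-1)t$. So $f$ is a Bayes decision function exactly when every pair has margin $1$. Margin $1$ at curvature $-\kappa$ is margin $\sqrt\kappa$ at curvature $-1$. Lemma 1 below shows that the admitted margins form the open interval $(0,\gamma^*)$. This gives the following.

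**Corollary 1.** At curvature $-\kappa$, condition (C9) holds for some dimension, radius and threshold if and only if $\sqrt\kappa<\gamma^*(G)$.

At $\kappa=1$, every non-chordal graph fails the condition. The sun $S_k$ satisfies it exactly when $k\ge6$, since $\gamma^*(S_5)\approx0.962$ and $\gamma^*(S_6)\approx1.005$.

### 4.2. Reversed comparison: Euclidean vs hyperbolic

Suzuki et al. (2023) compare two spaces through $v_{\min}$, the least number of pairs that fail to have margin $1$. On trees this favours hyperbolic space. Theorem 1 gives examples in the other direction.

**Example 1.** Draw the $k\times k$ grid in the Euclidean plane with spacing $5$ and threshold $6$. Then $v_{\min}=0$. In hyperbolic space, each of the $(k-1)^2$ unit squares contains a failing pair, and a pair lies in at most two squares. Thus $v_{\min}\ge(k-1)^2/2$ in every dimension and at every radius.

## 5. Core evaluation: amplifying a small margin

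We first translate the problem into Euclidean terms.

**Definition 1.** A *configuration* assigns to each vertex $u$ a Euclidean point $p_u$ and a weight $\alpha_u>0$. Put
$$\sigma(u,v)=\frac{|p_u-p_v|}{\alpha_u\alpha_v}.$$
For $\lambda>1$, it is a *$\lambda$-model* of a set of labelled pairs if $\sigma\le1$ on the positive pairs and $\sigma\ge\lambda$ on the negative pairs.

**Lemma 1.**

(a) A set of pairs that have margin $\gamma$ under one hyperbolic embedding has a $\lambda$-model with $\lambda>e^\gamma$ and distinct points.

(b) A $\lambda$-model in $\mathbb R^D$ yields every margin below $\ln\lambda$ in $\mathbb H^{D+1}$.

(c) For a point $o$ different from all $p_u$, the inversion $p_u\mapsto(p_u-o)/|p_u-o|^2$, $\alpha_u\mapsto\alpha_u/|p_u-o|$ preserves $\sigma$.

The next lemma shows that a long triangular pattern forces a large value of $\sigma$, even when $\lambda$ is close to one.

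**Lemma 2.** Let $u_1,\dots,u_L,v_1,\dots,v_L$ satisfy $\sigma(u_i,v_j)\le1$ for $i>j$ and $\sigma(u_i,v_j)\ge\lambda>1$ for $i\le j$. Then
$$\max_{i,j}\sigma(u_i,v_j)^2\ge\frac{(\lambda^2-1)(\ln L-1)}{9\pi}.$$

We cannot control where this maximum occurs. We therefore merge each set of vertices into one point that records all its maxima.

**Lemma 3.** Take a configuration with distinct points and a family of vertex sets, each of size at least two. There is a configuration indexed by these sets, with distinct points, whose function $\tilde\sigma$ satisfies, for all $U\ne W$ in the family,
$$\tfrac13\,\tilde\sigma(U,W)\le\max_{u\in U,\,v\in W}\sigma(u,v)\le\sqrt3\,\tilde\sigma(U,W).$$

Together, these lemmas let a fully specified graph impose any chosen list of four-point constraints.

**Definition 2.** Let $X$ be a finite set of *sites*. Let $Q=(q_1,\dots,q_m)$ be a list of *tests*, each an ordered quadruple of distinct sites. The split graph $G(Q,L)$ has a clique of vertices $u(x,\tau,i)$ and an independent set of vertices $v(y,\tau,i)$. Here $1\le i\le L$, and $\tau\in\{0,\dots,m+1\}$ is the *block*.

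- In blocks $0$ and $m+1$, both $x$ and $y$ range over $X$.
- In a block $1\le\tau\le m$ with $q_\tau=(a,b,c,d)$, we take $x\in\{a,c\}$ and $y\in\{b,d\}$.

The vertices $u(x,\tau,i)$ and $v(y,\tau',j)$ are adjacent exactly when at least one of the following holds:

- (E1) $x=y$;
- (E2) $(\tau,i)>(\tau',j)$ lexicographically;
- (E3) $1\le\tau=\tau'\le m$, $q_\tau=(a,b,c,d)$, and $(x,y)\in\{(a,b),(c,d)\}$.

The graph has $4L(|X|+m)$ vertices. Let $\Pi_\tau$ be the set of labelled $u$–$v$ pairs with both sites in $q_\tau$ and both blocks in $\{0,\tau,m+1\}$. It has $100L^2$ elements.

**Theorem 3.**

(i) Let $\lambda>1$. Suppose that distinct reals $(z_x)_{x\in X}$ satisfy, for every test $(a,b,c,d)$,
$$\chi:=\frac{|z_a-z_d|\,|z_c-z_b|}{|z_a-z_b|\,|z_c-z_d|}\ge\lambda^{2L}.$$
Then $G(Q,L)$ admits every margin below $\ln\lambda$ in $\mathbb H^2$.

(ii) Let $\gamma(\ln L-1)\ge c_0:=2\cdot10^5$. Fix a map of $G(Q,L)$ into any $\mathbb H^D$, a threshold, and a site $\top$. There are distinct Euclidean points $(P_x)_{x\in X}$ such that
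$$\operatorname{dist}(\{P_a,P_b\},\{P_c,P_d\})\ge2\min\{|P_a-P_b|,|P_c-P_d|\}\tag{1}$$
for every test $q_\tau=(a,b,c,d)$ whose pairs $\Pi_\tau$ all have margin $\gamma$. Moreover, the distance from $P_\top$ to the other points exceeds their diameter.

## 6. Related work and comparison

Threshold representations in hyperbolic space have been studied with a focus on dimension. Kisfaludi-Bak (2020) gives separators and algorithms in fixed dimension, allowing a gap around the threshold. Bläsius et al. (2026) study the dimension that a representation needs. Bieker et al. (2023) prove that recognition in $\mathbb H^2$, with no margin, is $\exists\mathbb R$-complete. Theorem 2 holds in all dimensions at once and has an unbounded gap in the margin.

For numerical distance data, Verbeek and Suri (2014) show that long, nearly isometric cycles force large multiplicative distortion. Tabaghi and Dokmanić (2020) use semidefinite relaxations to complete hyperbolic distance matrices. Putinar and Vishwakarma (2026) show that locally consistent data can always be completed exactly when the graph of *observed* pairs is chordal. In Theorem 1, all pairs are observed and chordality is forced on the labels.

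The closest complexity result is that of Dupré la Tour et al. (2025): recognizing leaf powers is NP-complete.

**Remark 2 (Comparison).**

(a) Through Theorem 1(iii), their result says that it is hard to distinguish $\gamma^*=\infty$ from $\gamma^*\le\ln(n-1)$. That statement does not cover any fixed margin. Theorem 2(i) lowers the second bound to $O(1/\ln n)$, by a different reduction.

(b) Leaf powers are known to be strongly chordal. Theorem 1(i) and (ii) determine exactly how far this fact extends from trees to hyperbolic space.

(c) Theorem 1(iii) adapts known arguments: tree approximation (Gromov, 1987) in one direction, and tree embedding (Sarkar, 2011) in the other.

Several ingredients of the proofs also have precedents. Weighted Euclidean descriptions of hyperbolic distance are familiar from Krioukov et al. (2010). Testing a triangular pattern against the Hilbert matrix goes back to Kwapień and Pełczyński (1970), and Forster et al. (2003) determined the linear margin of that pattern. Lafond (2017) forces quartets in leaf powers by pairs of paths. Steel (1992) reduces betweenness to quartet compatibility using two anchors. The passage from cross-ratios to relative distances follows Bonk and Kleiner (2002).

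## 7. Discussion on proof and future work

Two mechanisms drive the hardness proof. Each test uses its own range of weights, so pairs from different tests can be labelled without knowing a solution. Lemmas 2 and 3 then turn a margin of order $1/\ln L$ into a large constant separation, which is enough to recover a linear order.

Two quantitative gaps remain. The largest finite margin lies between $\frac12\ln n-O(1)$ and $\ln n$, and we have not determined the coefficient. For split graphs, the boundary of tractability lies between the orders $1/\ln^2n$ and $1/\ln n$.

Our results concern the loss applied to $\Delta$. If it is applied to a power $\Delta^r$ with $r>1$, a large threshold makes the required gap in distance small, and the obstructions of Theorem 1 disappear.

# Supplementary Materials

## A. Proof of Theorem 1

**(i)** Take a $\lambda$-model with distinct points of the cycle $v_0,\dots,v_k=v_0$. Put $x_j=\sigma(v_0,v_j)$, so that $x_0=x_k=0$ and the other $x_j$ are positive. Ptolemy's inequality holds for $\sigma$, because its three terms carry the same product of weights. For $1\le j\le k-1$ it gives
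$$\lambda x_j\le x_j\,\sigma(v_{j-1},v_{j+1})\le x_{j-1}\sigma(v_j,v_{j+1})+x_{j+1}\sigma(v_{j-1},v_j)\le x_{j-1}+x_{j+1}.$$
Multiplying by $\sin(\pi j/k)$ and summing yields $\lambda\le2\cos(\pi/k)$. Lemma 1(a) now gives the upper bound.

A regular $k$-gon with unit sides and unit weights attains this value of $\lambda$. An inversion maps its circumcircle to a line, so Lemma 1(b) gives the lower bound in $\mathbb H^2$. The values increase strictly to $\ln2$, which proves the remaining claim.

**(ii)** Take a $\lambda$-model of $S_k$ with distinct points. Define $x_j$ as before, now with $x_0=x_{2k}=0$. Vertices one step apart on the cycle are adjacent, and vertices three steps apart are not.

Invert the other points about $p_{v_0}$. The images of $v_i$ and $v_j$ are at distance $\sigma(v_i,v_j)/(\alpha_{v_0}^2x_ix_j)$. For $2\le j\le2k-3$, the triangle inequality gives
$$\frac{\lambda}{x_{j-1}x_{j+2}}\le\frac1{x_{j-1}x_j}+\frac1{x_jx_{j+1}}+\frac1{x_{j+1}x_{j+2}}.$$
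With $y_j=x_jx_{j+1}$, this rearranges to
$$\lambda+1\le\frac{(x_{j-1}+x_{j+1})(x_j+x_{j+2})}{x_jx_{j+1}}=\Big(1+\frac{y_{j-1}}{y_j}\Big)\Big(1+\frac{y_{j+1}}{y_j}\Big).\tag{2}$$
For $j=1$, inequality (2) reads $\lambda x_1\le x_3$, which also holds. The case $j=2k-2$ is symmetric.

Let $x_j^*=\sin(\pi j/(2k))$ and $y^*_j=x_j^*x_{j+1}^*$. Choose $j\in\{1,\dots,2k-2\}$ maximizing $y_j/y_j^*$. Then $y_{j\pm1}/y_j\le y^*_{j\pm1}/y^*_j$, so the right side of (2) is at most its value at $x^*$. That value is $4\cos^2(\pi/(2k))$. Hence $\lambda\le1+2\cos(\pi/k)$.

Conversely, take a regular $2k$-gon with unit sides. Give weight $T$ to even vertices and $1/T$ to odd vertices. For large $T$, all pairs of equal parity are correct. Non-adjacent pairs of opposite parity have
$$\sigma\ge\frac{\sin(3\pi/(2k))}{\sin(\pi/(2k))}=1+2\cos\frac\pi k.$$
Conclude as in (i).

**(iii)** Let $G$ be a leaf power with tree distance $\Delta_T$. Contract the edges of length zero, root the tree, and let $r(z)$ be the distance from the root to node $z$. Number the children of each node $1,2,\dots$. For a proper ancestor $z$ of $u$, let $i_z(u)$ be the number of the child leading to $u$. Set
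$$p_u=\sum_z i_z(u)Z^{-r(z)},\qquad\alpha_u=Z^{-r(u)/2},$$
where the sum runs over the proper ancestors.

For distinct nodes and $Z\to\infty$, the difference $p_u-p_v$ is dominated by the term at their lowest common ancestor. So $\sigma(u,v)=\Theta(Z^{\Delta_T(u,v)/2})$. Choose $\theta'$ strictly separating the tree distances of edges from those of non-edges, and multiply all weights by $Z^{\theta'/4}$. Then $\sigma\to0$ on edges and $\sigma\to\infty$ on non-edges. By Lemma 1(b), $G$ admits every margin in $\mathbb H^2$. This in turn implies $\gamma^*>\ln(n-1)$.

Now suppose $\gamma^*>\ln(n-1)$, and take a $\lambda$-model with $\lambda>n-1$ and distinct points. Let $\rho(u,v)$ be the minimum, over chains of points from $p_u$ to $p_v$, of the longest step. This is an ultrametric, and
$$\frac{|p_u-p_v|}{n-1}\le\rho(u,v)\le|p_u-p_v|.$$
Hence $uv\in E$ exactly when $\ln\rho(u,v)-\ln\alpha_u-\ln\alpha_v\le0$.

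For large $\theta$, the function $\theta+\ln\rho$ on distinct pairs is again an ultrametric. It is the leaf distance of a tree whose pendant edges grow without bound with $\theta$. Subtracting $\ln\alpha_u$ from the pendant edge at each $u$ exhibits $G$ as a leaf power with threshold $\theta$.

**(iv)** Take the sites $0,1,\dots,2k,\omega$ and the $m=2k$ tests
$$(i+1,i,2k,\omega)\quad(0\le i<k),\qquad(i,i+1,0,\omega)\quad(k\le i<2k).$$
The graph $G(Q,1)$ has $16k+8$ vertices. With $z_i=i$ and $z_\omega\to\infty$, every $\chi$ tends to a limit of at least $k+1$. Theorem 3(i) gives $\gamma^*\ge\frac12\ln k$.

Suppose this graph is a leaf power. Omit the index $i=1$ and write $\bar x=v(x,m+1)$. For $q_\tau=(a,b,c,d)$, the graph contains the paths
$$\bar a,\ u(a,\tau),\ v(b,\tau),\ u(b,0),\ \bar b\qquad\text{and}\qquad\bar c,\ u(c,\tau),\ v(d,\tau),\ u(d,0),\ \bar d.$$
No $u$-vertex of one path is adjacent to a $v$-vertex of the other. For edges $uv$ of the first and $u'v'$ of the second, we therefore have
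$$\Delta_T(u,v)+\Delta_T(u',v')<\Delta_T(u,v')+\Delta_T(u',v).$$
The tree paths $[u,v]$ and $[u',v']$ are then disjoint, since a common point would give the opposite inequality. Thus $[\bar a,\bar b]$ and $[\bar c,\bar d]$ are disjoint.

Taking unions over the tests, $[\bar0,\bar k]$ is disjoint from $[\overline{2k},\bar\omega]$, and $[\bar k,\overline{2k}]$ is disjoint from $[\bar0,\bar\omega]$. But the last two paths both contain the bridge between the first two. This contradiction and (iii) give $\gamma^*<\infty$. ∎

## B. Proof of Theorem 2

An instance of *Betweenness* consists of $m_0$ triples $(x,y,z)$ of distinct elements. A linear order satisfies a triple if $y$ lies between $x$ and $z$. We use the following result of Chor and Sudan (1998): for some $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every order violates at least $\delta m_0$ triples.

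**The tests.** Take two sites $\bot,\top$, and two sites $t,t'$ for each element $t$ that occurs. For each triple $(x,y,z)$, list eight tests:

1. $(\bot,t,t',\top)$ for each $t\in\{x,y,z\}$;
2. $(t,t',r,r')$ for each of the three pairs $\{t,r\}\subset\{x,y,z\}$;
3. $(x,y,z,z')$ and $(z,y,x,x')$.

Put $N=|X|+m\ge16$.

**Completeness.** Given a satisfying order $t_1<t_2<\cdots$, arrange the sites as $\bot,t_1,t_1',t_2,t_2',\dots,\top$. Place the $j$-th site at $Z^j$, where $Z\ge2$. In each test, the first two sites both precede or both follow the last two. The distance between two sites is between half of the larger position and the larger position, so $\chi\ge Z/4$. By Theorem 3(i), $G(Q,L)$ admits every margin in $\mathbb H^2$, for every $L$.

**Soundness.** Take the points of Theorem 3(ii), translated so that $P_\bot=0$. Order the elements by $|P_t|>0$, breaking ties arbitrarily. We claim that a triple is satisfied whenever (1) holds for its eight tests.

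Since $P_\top$ is remote, the tests of type 1 give $|P_t-P_{t'}|\ge2|P_t|$. Those of type 2 then give
$$|P_t-P_r|\ge4\min\{|P_t|,|P_r|\}.$$
So any two of $|P_x|,|P_y|,|P_z|$ differ by a factor of at least $3$.

Suppose $|P_z|$ is the middle value. Then $|P_x-P_y|\ge2|P_z|$, and the test $(x,y,z,z')$ puts both $P_x$ and $P_y$ at distance at least $4|P_z|$ from $P_z$. This is impossible for the one of smaller norm. In the same way, $|P_x|$ is not the middle value. The claim follows.

**(i)** Output $G(Q,L)$ with $L=N$. Then $n=4N^2$ and $\ln L-1\ge\frac14\ln n$. If $\gamma^*>4c_0/\ln n$, Theorem 3(ii) applies to every test, so the instance is satisfiable. Together with completeness, this proves (i) with $C=4c_0$.

**(ii)** Take the constant $L=\lceil e^{2c_0+1}\rceil$. Output the concatenation of all the lists $\Pi_\tau$, keeping repetitions, so that $S=800L^2m_0$. For a satisfiable instance, completeness gives risk $0$.

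Put $\varepsilon_0=\delta/(2000L^2)$, and suppose some embedding has risk at most $\varepsilon_0$. A data point without margin $1/2$ has loss above $1/2$. So there are at most $2\varepsilon_0S<\delta m_0$ such data points, and each was listed for one triple. By Theorem 3(ii) with $\gamma=1/2$ and soundness, some order violates fewer than $\delta m_0$ triples.

For the last assertion, run the proof of Theorem 3(i) with $\lambda=4$, $\lambda'=3$ and the constant $Z=4^{2L+1}$. There $A,B=2^{O(N)}$ suffice, so all weights and their reciprocals are $2^{O(N^2)}$. The perturbation scale, $1/T$, and the parameter $\eta$ in the proof of Lemma 1(b) can then be taken to be $2^{-O(N^2)}$. These choices depend only on $N$. The resulting threshold and radius are $O(N^2)=O(S^2)$.

**(iii)** Find a split partition, and let $M$ be the adjacency matrix between the clique and the independent set. Its *max-norm* is the least $F$ for which $M_{uv}=\langle x_u,y_v\rangle$ with $|x_u|^2,|y_v|^2\le F$. This is a norm, computable by semidefinite programming (Linial et al., 2007). It does not increase when rows or columns are deleted or repeated. On a block-diagonal matrix it is the maximum over the blocks. Repeated halving therefore bounds it by $O(\ln n)$ for a triangular all-ones matrix of order $n$.

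By Theorem 1(iii), the graph is a leaf power. Make its tree binary using edges of length zero. Some edge splits the leaves into two parts of size at most $2n/3$. Let $o$ be a point on that edge.

Across the parts, adjacency is the condition $\Delta_T(u,o)+\Delta_T(o,v)\le\theta$. After sorting, each of the two cross blocks comes from a triangular matrix by deleting and repeating rows and columns. Recursing inside the parts gives $F(n)\le F(\lfloor2n/3\rfloor)+O(\ln n)$. Hence $F=O(\ln^2n)$.

Compute such vectors by semidefinite programming, which does not need the tree. Give each vector a private extra coordinate that raises its squared norm to $F+2$. Then
$$|x_u-y_v|^2=2F+4-2M_{uv}.$$
Assign weight $T$ to the clique and $\sqrt{2F+2}/T$ to the independent set. For large $T$, this is a $\lambda$-model with $\lambda^2=(F+2)/(F+1)$. Lemma 1(b) gives margin $\Omega(1/\ln^2n)$. All distances in the model lie between $2$ and $2\sqrt{F+2}$, so polynomial values of $T$ and $1/\eta$, and inverse-polynomial accuracy, suffice. ∎

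## C. Proof of Theorem 3

**(i)** Place every vertex of site $x$ at $z_x$. Give $u(x,\tau,i)$ the weight $B^\tau\mu$ and $v(y,\tau,j)$ the weight $B^{-\tau}\nu$, with $\mu$ and $\nu$ chosen as follows.

In blocks $0$ and $m+1$, take $\mu=A^{2i}$ and $\nu=A^{-2j-1}$. The product is at least $A$ for $i>j$ and at most $1/A$ otherwise. For large $A$, all $u$–$v$ pairs inside either block satisfy the conditions of a $\lambda$-model.

In the block of a test $(a,b,c,d)$, take $\mu=\lambda^i\mu_x$ and $\nu=\lambda^{-j-1}\nu_y$, where
$$\mu_a=1,\quad\nu_d=|z_a-z_d|,\quad\nu_b=\lambda^L|z_a-z_b|,\quad\mu_c=|z_c-z_b|/\nu_b.$$
For the site pairs $(a,d)$ and $(c,b)$, we get $\sigma=\lambda^{j+1-i}$. This is at most $1$ for $i>j$ and at least $\lambda$ otherwise. For $(a,b)$ and $(c,d)$, we get $\lambda^{j+1-i-L}$ and $\lambda^{j+1-i+L}/\chi$ respectively. Both are at most $1$.

Now let $B$ be large. If the $u$-vertex lies in a later block than the $v$-vertex, then $\sigma\le1$. If it lies in an earlier block, then $\sigma=0$ for equal sites and $\sigma\ge\lambda$ for different sites. So all $u$–$v$ pairs are correct.

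Fix $1<\lambda'<\lambda$. Enlarge the weights slightly and perturb the points along the line to make them distinct, keeping a $\lambda'$-model of the $u$–$v$ pairs. Multiply the $u$-weights by $T$ and divide the $v$-weights by $T$. This leaves the $u$–$v$ pairs unchanged, and for large $T$ it makes all other pairs correct. Apply Lemma 1(b).

**(ii)** By Lemma 1(a), the pairs of margin $\gamma$ have a $\lambda$-model with distinct points and $\lambda^2-1\ge2\gamma$.

*Step 1: merging.* For $0\le\tau\le m$, let $\mathcal U_x^\tau$ consist of the $u$-vertices of site $x$ in blocks $\tau$ and $m+1$. For $1\le\tau\le m+1$, let $\mathcal V_y^\tau$ consist of the $v$-vertices of site $y$ in blocks $0$ and $\tau$. We use only those sets that meet both of their blocks.

Apply Lemma 3 to this family. Then invert about a point very close to the point of $\mathcal V_\top^{m+1}$, and let $P_x$ be the resulting point of $\mathcal V_x^{m+1}$. As the centre of inversion approaches that point, $P_\top$ tends to infinity while the other points converge. This gives the last assertion. The inversion preserves $\tilde\sigma$.

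*Step 2: two paths.* Let $q_\tau=(a,b,c,d)$ be a test whose pairs $\Pi_\tau$ all have margin $\gamma$. Consider the two paths
$$\mathcal V_a^{m+1},\ \mathcal U_a^\tau,\ \mathcal V_b^\tau,\ \mathcal U_b^0,\ \mathcal V_b^{m+1}\qquad\text{and}\qquad\mathcal V_c^{m+1},\ \mathcal U_c^\tau,\ \mathcal V_d^\tau,\ \mathcal U_d^0,\ \mathcal V_d^{m+1}.$$
By (E1)–(E3), consecutive sets are completely joined in the graph. So $\tilde\sigma\le3$ on each step.

Take a set $\mathcal U$ on one path and a set $\mathcal V$ on the other. Each meets two of the blocks $0,\tau,m+1$, so they share a block. In that block neither (E1) nor (E3) applies to them, and adjacency is exactly $i>j$. Lemmas 2 and 3 give
$$\tilde\sigma(\mathcal U,\mathcal V)^2\ge\frac{2c_0}{27\pi}>9\cdot272.$$

Let $e=\{p,q\}$ and $e'=\{p',q'\}$ be the point pairs of one step from each path, with $p,p'$ the $\mathcal U$-points. Write $|e|,|e'|$ for their lengths. The weights cancel in the cross-ratio, so
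$$|p-q'|\,|p'-q|\ge272\,|e|\,|e'|.\tag{3}$$

*Step 3: separating two steps.* We claim that $\operatorname{dist}(e,e')\ge15\min\{|e|,|e'|\}$. Suppose, by symmetry, that $|e'|\le|e|$ and $\operatorname{dist}(e,e')<15|e'|$. Then one endpoint of $e$ is at distance less than $16|e'|$ from both endpoints of $e'$. The other is at distance less than $17|e|$ from both. This contradicts (3).

*Step 4: separating the paths.* Let $\ell$ be the length of the longest step of the second path, and let $o$ be an endpoint of that step. By symmetry, assume that the first path has a step of length at least $\ell$.

By Step 3, every such step has both endpoints at distance at least $15\ell$ from $o$. Every point of the first path is joined to one of these endpoints by at most three steps shorter than $\ell$. So it is at distance at least $12\ell$ from $o$. Every point of the second path is within $4\ell$ of $o$. The two paths are therefore at distance at least $8\ell\ge2|P_c-P_d|$, which proves (1). ∎

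## D. Proofs of Lemmas 1–3

**Proof of Lemma 1.** In the upper half-space model, points $p,q$ of heights $h_p,h_q$ satisfy
$$2\sinh\frac{\Delta(p,q)}2=\frac{|p-q|}{\sqrt{h_ph_q}}.$$

(a) Put $t_\pm=2\sinh((\theta\pm\gamma)/2)$. Then $t_+>0$ and $t_+>e^\gamma t_-$. Choose $t$ with $\max\{t_-,0\}<t<e^{-\gamma}t_+$. Let $p_u=w_u$ and $\alpha_u=\sqrt{t\,h_{w_u}}$. Then $\sigma<1$ on the positive pairs and $\sigma>e^\gamma$ on the negative pairs. A small perturbation makes the points distinct and preserves these strict inequalities.

(b) Put $w_u=(p_u,\eta\alpha_u^2)$. Then
$$2\eta\sinh\frac{\Delta(w_u,w_v)}2=\sqrt{\sigma(u,v)^2+\eta^2\Big(\frac{\alpha_u}{\alpha_v}-\frac{\alpha_v}{\alpha_u}\Big)^2}.$$
As $\eta\to0$, it follows that $\Delta(w_u,w_v)-2\ln(1/\eta)\to2\ln\sigma(u,v)$, with $\ln0=-\infty$. Take $\theta=2\ln(1/\eta)+\ln\lambda$.

(c) The inverted points are at distance $|p_u-p_v|/(|p_u-o|\,|p_v-o|)$. ∎

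**Proof of Lemma 2.** Let $u_i$ have point $p_i$ and weight $\alpha_i$, and let $v_j$ have point $q_j$ and weight $\beta_j$. Put $\alpha=\min\alpha_i$, $\beta=\min\beta_j$ and $K=\max\sigma(u_i,v_j)$.

Place the origin at a point $p_i$ of weight $\alpha$. Then $|q_j|\le K\alpha\beta_j$. Passing through a point $q_j$ of weight $\beta$ gives $|p_i|\le2K\alpha_i\beta$. Expand
$$\sigma(u_i,v_j)^2=\frac{|p_i|^2}{\alpha_i^2}\cdot\frac1{\beta_j^2}+\frac1{\alpha_i^2}\cdot\frac{|q_j|^2}{\beta_j^2}-2\Big\langle\frac{p_i}{\alpha_i^2},\frac{q_j}{\beta_j^2}\Big\rangle.$$
Each term has the form $\langle x_i,y_j\rangle$, where $\max|x_i|\cdot\max|y_j|$ is at most $4K^2$, $K^2$ and $4K^2$ respectively.

Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$ (see Montgomery & Vaughan, 1974). Applying it coordinatewise, with Cauchy–Schwarz, gives
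$$\sum_{i\ne j}\frac{\sigma(u_i,v_j)^2}{j-i}\le9\pi K^2L.$$
Pairing $(i,j)$ with $(j,i)$ shows that the left side is at least
$$(\lambda^2-1)\sum_{t=1}^L\frac{L-t}t\ge(\lambda^2-1)L(\ln L-1).$$
Comparing the two bounds proves the lemma. ∎

**Proof of Lemma 3.** Let $\alpha_U$ be the least weight in $U$, attained at the point $p_U$. Put
$$h_U=\alpha_U\max_{u\in U}\frac{|p_u-p_U|}{\alpha_u}>0.$$
Represent $U$ by the point $(p_U,h_Ue_U)$ with weight $\alpha_U$, where the $e_U$ are orthonormal vectors in new coordinates. These points are distinct, and
$$\tilde\sigma(U,W)=\frac{\sqrt{|p_U-p_W|^2+h_U^2+h_W^2}}{\alpha_U\alpha_W}.$$
For $u\in U$ and $v\in W$, the triangle inequality gives
$$\sigma(u,v)\le\frac{h_U+|p_U-p_W|+h_W}{\alpha_U\alpha_W}\le\sqrt3\,\tilde\sigma(U,W).$$

Conversely, let $K$ be the maximum of $\sigma$ on $U\times W$. Then $|p_U-p_W|\le K\alpha_U\alpha_W$. Passing through $p_W$ gives $|p_u-p_U|\le2K\alpha_u\alpha_W$, so $h_U\le2K\alpha_U\alpha_W$. The same bound holds for $h_W$. Hence $\tilde\sigma(U,W)\le\sqrt{1+4+4}\,K=3K$. ∎
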